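# Graph dependence of finite-time distributed projection for convex sets with no common interior point

Claude

*Autonomous unpublished manuscript*

Dear editor,

Many coordination tasks require agents to agree on a point that satisfies the convex constraint of each agent. Shi et al. [1] showed that continuous-time consensus with projections does this asymptotically. Cortés [2] obtained finite-time consensus from discontinuous gradient flows, and Lin et al. [3] used signum coupling in constrained distributed optimization. Yang et al. [4] combined signum coupling with normalized projections. Their theorem gives finite-time convergence on every connected undirected graph, provided that the gain exceeds the number of agents and the sets have a common interior point.

The natural substitute for an interior point is an error bound. Liu and Lourenço [5] derived rates for projection algorithms from general error bounds. Hauer and Mazón [6] deduced finite extinction of gradient flows from Łojasiewicz inequalities. Bungert and Burger [7] showed that, for coercive homogeneous convex functionals, extinction is decided by whether the degree is below two. These results suggest that the geometry of the sets decides finite-time convergence, and that the graph affects only the constants.

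This letter shows where that expectation fails. An error bound that passes an Osgood-type integral test gives finite-time convergence for every connected graph and every positive gain. This follows from a standard Lyapunov argument. Our main result concerns every convex error bound that fails the test. For $N\ge3$ agents, gains at least $N^2$ and a suitable dimension, the graphs on which the scheme converges in finite time can then form **any prescribed family of connected graphs**. For example, the family may be the trees, or all connected graphs except the complete one. We also prove that the graph never matters in the plane, whereas in $\mathbb R^3$ one added edge can destroy finite-time convergence. Our examples are built scale by scale, in the spirit of the convex counterexamples of Bolte and Pauwels [8], which concern other properties.

***Problem formulation and main results.*** Each agent $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, has a state $x_i\in\mathbb R^n$ and a compact convex set $X_i$. We assume that $X=\bigcap_iX_i$ is nonempty. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is always fixed, undirected and connected, with adjacency entries $a_{ij}\in\{0,1\}$ and neighbor sets $N_i$. The scheme of [4] is

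$$\dot x_i=-\sum_{j\in N_i}\operatorname{sgn}(x_i-x_j)-\alpha\frac{x_i-P_{X_i}(x_i)}{\|x_i-P_{X_i}(x_i)\|}.\tag{1}$$

Here $\alpha>0$, $P_{X_i}$ is the Euclidean projection, sgn acts componentwise, and the last term is zero on $X_i$. Solutions are taken in the sense of Filippov. We say that (1) *settles* if, from every initial state, $x_1=\dots=x_N\in X$ holds after a finite time.

Write $d_C$ for the distance to a set $C$, and let $D(z)=\max_i d_{X_i}(z)$. A *gauge* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The sets are *$\varphi$-regular* if, for some $\kappa>0$,

$$D(z)\ge\varphi(\kappa\, d_X(z))\quad\text{whenever } d_X(z)\le1.\tag{2}$$

By convexity, a constant factor in front of $\varphi$ can be absorbed into $\kappa$. Put

$$I(\varphi)=\int_0^1\frac{s\,ds}{\varphi(s)}.$$

Primes on convex functions denote right derivatives. Since $\varphi(s)/s\le\varphi'(s)\le\varphi(2s)/s$, the integrals $I(\varphi)$ and $\int_0^1ds/\varphi'(s)$ converge together. In particular, $I(\varphi)=\infty$ forces $\varphi'(s)\to0$ as $s\to0$. For $\varphi(s)=s^\gamma$, $I(\varphi)$ is finite exactly when $\gamma<2$.

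**Theorem 1.** Let $\varphi$ be a gauge.

(a) If $I(\varphi)<\infty$ and the sets are $\varphi$-regular, then (1) settles for every connected graph and every $\alpha>0$.

(b) Suppose $I(\varphi)=\infty$ and $N\ge3$. Let $\mathcal F$ be any family of connected graphs on $\mathcal V$, let $M$ be the number of connected graphs outside $\mathcal F$, and let $n=2M+N(N+1)/2$. There are $\varphi$-regular sets $X_1,\dots,X_N\subset\mathbb R^n$ such that, for every $\alpha\ge N^2$,

$$\text{(1) settles on }\mathcal G\iff\mathcal G\in\mathcal F.$$

For $\mathcal G\notin\mathcal F$, finite-time convergence fails on a nonempty open set of initial states.

**Theorem 2.** (a) For given sets in $\mathbb R^2$, the following are equivalent:

- (1) settles for some connected graph and some $\alpha>0$;
- (1) settles for all connected graphs and all $\alpha>0$;
- the sets are $\varphi$-regular for some gauge with $I(\varphi)<\infty$.

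(b) There are three compact convex sets in $\mathbb R^3$, with one common point, such that for every $\alpha>2$ the scheme settles on the path with edges $\{1,2\},\{1,3\}$ but not on the triangle.

For $n=1$ we have $D=d_X$, so (1) always settles. Thus three is the least dimension in which the graph can matter.

***Proofs.*** We first collect some facts about (1). For $x=(x_1,\dots,x_N)$ define the convex, Lipschitz function

$$F(x)=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|_1+\alpha\sum_i d_{X_i}(x_i).$$

Its zero set is $Z=\{(z,\dots,z):z\in X\}$. The right side of (1) equals $-\nabla F$ almost everywhere, so the Filippov solutions are the solutions of $\dot x\in-\partial F(x)$ [9]. These are unique and global. For any point $x^\circ$, any $v^\circ\in\partial F(x^\circ)$ and almost every $t>0$,

$$\|\dot x(t)\|\le\|v^\circ\|+\frac{\|x(0)-x^\circ\|}{t},\tag{3}$$

$$\frac12\frac d{dt}\|x-x^\circ\|^2\le F(x^\circ)-F(x).\tag{4}$$

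Estimate (3) is due to Brézis [10, Theorem 3.2], and (4) is the subgradient inequality. Likewise $\frac12\frac d{dt}d_Z(x)^2\le-F(x)$. Hence $d_Z(x(t))$ decreases to zero, and a solution that reaches $Z$ stays there. All differential relations below hold almost everywhere.

Let $\bar x$ be the mean of the $x_i$. Connectedness gives

$$\|x_i-\bar x\|\le F(x),\qquad D(\bar x)\le(1+1/\alpha)F(x).\tag{5}$$

The elements $v$ of $\partial F(x)$ are the vectors with

$$v_i=\sum_{j\in N_i}\zeta_{ij}+\nu_i,\qquad \zeta_{ij}=-\zeta_{ji}\in\partial\|\cdot\|_1(x_i-x_j),\quad \nu_i\in\alpha\,\partial d_{X_i}(x_i).$$

If $x_i\in X_i$, then $\nu_i$ is any outer normal at $x_i$ of length at most $\alpha$. Otherwise it is an outer normal at $P_{X_i}(x_i)$ of length exactly $\alpha$.

Let $c_{\mathcal G}(W)$ count the edges leaving $W\subset\mathcal V$. Suppose that $e$ is a coordinate vector or its negative, and that $\langle x_i,e\rangle>\langle x_j,e\rangle$ for all $i\in W$, $j\notin W$. The edges inside $W$ cancel, so

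$$\sum_{i\in W}\langle v_i,e\rangle=c_{\mathcal G}(W)+\sum_{i\in W}\langle\nu_i,e\rangle.\tag{6}$$

*Proof of Theorem 1(a).* Put $s=d_Z(x(t))$. Eventually $d_X(\bar x)\le s\le1$. By (5), $s\le\sqrt N\,(F(x)+d_X(\bar x))$, so one of $F(x)$ and $d_X(\bar x)$ is at least $s/(2\sqrt N)$. In both cases, (2), (5) and convexity of $\varphi$ give $F(x)\ge\varphi(\kappa_1s)$ for a constant $\kappa_1>0$. Thus $s\dot s\le-\varphi(\kappa_1s)$. Since $I(\varphi)<\infty$, $s$ reaches zero in finite time. ∎

Part (b) needs two lemmas. The first constructs a planar flow that is slow only if two weights are nearly balanced. The second shows how the cuts of the graph supply these weights.

Write $s_\pm=\max\{\pm s,0\}$. For $p=(\xi,\eta)\in\mathbb R^2$, $|\delta|\le1/2$ and a convex function $h\ge0$, define

$$\Psi_\delta(p)=\varphi(\|p\|)+\tfrac23\xi_-^{3/2}+\tfrac23|\eta|^{3/2}+(1+\delta)h(2\xi+\eta)+(1-\delta)h(2\xi-\eta).$$

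This function is convex in $p$ and affine in $\delta$. The flow is fast in the half-plane $\xi\le0$ and slow along the positive $\xi$-axis. We choose $h$ so that an imbalance throws every trajectory into the fast half-plane.

**Lemma 1.** Let $I(\varphi)=\infty$ and $0<\delta_0\le1/2$. There are $\theta\in(0,1/2)$ and a convex $h\ge0$, vanishing on $(-\infty,0]$ and with $h'(0)=0$, such that absolutely continuous solutions of $\dot p\in-\partial\Psi_{\delta(t)}(p)$ have the following properties.

(i) If $\delta(t)\in[\delta_0,1/2]$ on $[0,\infty)$, or $\delta(t)\in[-1/2,-\delta_0]$ on $[0,\infty)$, then $p(t)=0$ for all large $t$.

(ii) If $|\delta(t)|\le\theta$ on $[0,T]$ and $|\eta(0)|<\theta\xi(0)$, then $\xi(T)>0$.

*Proof.* Set $L=20/\delta_0\ge40$ and $\theta=(30L^2)^{-2}$. There are arbitrarily small $r>0$ with $\varphi'(Lr)\le\sqrt r$, since otherwise $\int_0^1 ds/\varphi'$ would converge. Choose $r_1,r_2,\dots$ successively among these numbers so that, with $\sigma_k=L^2\sqrt{r_k}$,

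$$r_{k+1}<\frac{r_k}{L},\qquad\int_{r_{k+1}}^{r_k}\frac{ds}{\varphi'(s)+12\sigma_{k+1}}\ge1.$$

By monotone convergence, the second condition holds whenever $r_{k+1}$ is small enough. Define

$$h(s)=\sum_k\sigma_k(s-r_k)_+.$$

Since $\sum_{j\ge k}\sigma_j\le2\sigma_k$, we have

$$h'(s)\le2L^2\sqrt s\quad(s\ge0),\qquad\int_0^{r_1}\frac{ds}{\varphi'(s)+6h'(s)}=\infty.\tag{7}$$

The inclusion reads

$$\begin{aligned}\dot\xi&=-\omega\xi+\xi_-^{1/2}-2(H_++H_-),\\ \dot\eta&=-\omega\eta-\operatorname{sgn}(\eta)|\eta|^{1/2}-(H_+-H_-).\end{aligned}\tag{8}$$

Here $\omega\ge0$, $\omega\|p\|\le\varphi'(\|p\|)$, $H_\pm=(1\pm\delta)S_\pm$ and $S_\pm\in\partial h(2\xi\pm\eta)$. Monotonicity of $\partial h$ gives $S_\pm\ge0$ and $\eta(S_+-S_-)\ge0$.

(i) By symmetry assume $\delta\ge\delta_0$. Convexity gives $\frac12\frac d{dt}\|p\|^2\le-\Psi_\delta(p)\le-\varphi(\|p\|)$, so $p\to0$. Since $\dot\xi\le0$ wherever $\xi>0$, the half-plane $\xi\le0$ is invariant. There $\Psi_\delta(p)\ge\frac23\|p\|^{3/2}$, and $p$ vanishes in finite time. It remains to exclude the case that $\xi(t)>0$ for all $t$.

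Suppose this case occurs. Wherever $\eta>0$, (8) gives $\dot\eta\le-\sqrt\eta$. Hence $\beta=-\eta$ is eventually nonnegative, and $w=2\xi+\beta$ is then positive and tends to zero. For a large $k$ and $r=r_k$, there is therefore an interval $[t_0,t_2]$ on which $\beta\ge0$ and

$$w(t_0)=Lr,\qquad w(t_2)=r,\qquad r<w<Lr\ \text{ on }(t_0,t_2).$$

Inside this interval, $S_-$ equals the constant $S=\sum_{j\ge k}\sigma_j\ge L^2\sqrt r$. Also $S_+=\chi S$ with $\chi\in[0,1]$, and $\chi=1$ when $2\xi-\beta>r$. As $\|p\|\le Lr$, (8) becomes

$$\begin{aligned}\dot\xi&=-2S\,[(1+\delta)\chi+(1-\delta)]-\varepsilon_1,\\ \dot\beta&=S\,[(1+\delta)\chi-(1-\delta)]-\varepsilon_2,\end{aligned}$$

where $0\le\varepsilon_1,\varepsilon_2\le E:=2\sqrt{Lr}$. Thus $\dot w\le-5(1-\delta)S\le-2L^2\sqrt r$. It follows that $t_2-t_0\le\sqrt r/(2L)$, and so

$$3E(t_2-t_0)\le 3r/\sqrt L\le r/2.\tag{9}$$

Let $t_1$ be the first time in $[t_0,t_2]$ at which $2\xi-\beta\le r$. On $(t_0,t_1)$ we have $\chi=1$, so

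$$\frac d{dt}(2\beta+\delta_0\xi)\ge4S(\delta-\delta_0)-3E\ge-3E.$$

At $t_0$ we have $2\beta+\delta_0\xi\ge\delta_0w/2=10r$. At $t_1$ we have $\xi\le(\beta+r)/2$, so $2\beta+\delta_0\xi\le(9\beta+r)/4$. Together with (9), this yields $\beta(t_1)\ge4r$. Hence $2\beta-\xi\ge11r/2$ at $t_1$.

On the whole interval,

$$\frac d{dt}(2\beta-\xi)\ge4S(1+\delta)\chi-3E\ge-3E.$$

By (9), $2\beta-\xi\ge5r$ at $t_2$. But $2\beta-\xi\le2w=2r$ at that time, a contradiction.

(ii) Let $Y=|\eta|-\theta\xi$. In the region $\theta\xi<|\eta|<\xi$, (7) gives $S_++S_-\le2h'(3\xi)\le7L^2\sqrt\xi$. Moreover,

$$\operatorname{sgn}(\eta)(H_+-H_-)\ge-\theta(S_++S_-),\qquad 2(H_++H_-)\le3(S_++S_-).$$

In that region, therefore,

$$\dot Y\le-\omega Y-\sqrt{\theta\xi}+28\theta L^2\sqrt\xi<0.$$

So $|\eta|\le\theta\xi$ for as long as $\xi>0$. During this time $-\dot\xi\le\varphi'(3\xi)+6h'(3\xi)$. By (7), $\xi$ cannot reach zero in finite time. ∎

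Next we describe the sets. Write points of $\mathbb R^n=\mathbb R^{d}\times\mathbb R^q$ as $(p,y)$. Let $\mathcal U$ be a nonempty family of nonempty proper subsets of $\mathcal V$. Attach two objects to each $U\in\mathcal U$.

- A vector $e_U$, which is a coordinate vector of the $y$-space or its negative. These vectors are distinct. If $e_U=-e_{U'}$, then $U$ and $U'$ are disjoint and do not cover $\mathcal V$.
- A convex function $f_U:\mathbb R^d\to[0,\infty)$, which vanishes exactly at $0$ and whose subgradients tend to zero as $p\to0$.

With $B$ the closed unit ball, define

$$X_i=B\cap\Big\{(p,y):\ y=\sum_{U\ni i}\tau_Ue_U\ \text{ for some }\tau_U\ge f_U(p)\Big\}.\tag{10}$$

Every coordinate of $y$ vanishes identically on some $X_i$, so $X=\{0\}$. Let $\Gamma(p)$ be the network state with $x_i=(p,\sum_{U\ni i}f_U(p)e_U)$.

**Lemma 2.** For the sets (10), let $\mathcal G$ be connected and $\alpha>\sqrt q\,(N-1)$.

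(i) If $x\ne0$ and $v\in\partial F(x)$ are both sufficiently small, then $x=\Gamma(p)$ with $p\neq0$. Moreover, the $p$-part of $\sum_iv_i$ belongs to $\sum_U\lambda_U\partial f_U(p)$, where

$$\lambda_U=c_{\mathcal G}(U)-\sum_{i\in U}\langle v_i,e_U\rangle.$$

(ii) The least norm of an element of $\partial F(\Gamma(p))$ tends to zero as $p\to0$.

*Proof.* Near the origin the constraint $B$ is inactive. For fixed $i$, the vectors $e_U$ with $U\ni i$ are orthonormal. So $\nu_i$ is an outer normal to $X_i$ at $(p,y)$ exactly when the following conditions hold:

- for $U\ni i$, the number $\lambda_{iU}=-\langle\nu_i,e_U\rangle$ is nonnegative, and it is zero if $\langle y,e_U\rangle>f_U(p)$;
- the $p$-part of $\nu_i$ lies in $\sum_{U\ni i}\lambda_{iU}\partial f_U(p)$.

Since $\|\nu_i\|\le\alpha$, the $p$-part of each $\nu_i$ tends to zero uniformly as $x\to0$.

(i) Write $x_i=(p_i,y_i)$. The $y$-part of $\sum_j\zeta_{ij}$ has length at most $\sqrt q(N-1)$. If $x_i\notin X_i$, the $y$-part of $\nu_i$ has length close to $\alpha$, and $v_i$ cannot be small. Thus $x_i\in X_i$ for every $i$.

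If the $p_i$ differ in some coordinate, apply (6) to the set $W$ of agents that maximize this coordinate. Then $c_{\mathcal G}(W)\ge1$, while both sums are small. This is impossible, so all $p_i$ equal one vector $p$.

Fix $U$. We have $\langle y_i,e_U\rangle\ge f_U(p)$ for $i\in U$, and $\langle y_i,e_U\rangle\le0$ for $i\notin U$. Suppose that $\max_i\langle y_i,e_U\rangle>f_U(p)$. The maximizers then form a set $W\subset U$ on which $\lambda_{iU}=0$, and (6) again contradicts the smallness of $v$. Hence $x=\Gamma(p)$, and $p\ne0$ because $x\neq0$.

Now $f_U(p)>0$, so (6) applies with $W=U$ and gives $\sum_{i\in U}\lambda_{iU}=\lambda_U$. Finally, $\sum_iv_i=\sum_i\nu_i$, and each $\partial f_U(p)$ is convex. This proves (i).

(ii) At $x=\Gamma(p)$ take $\zeta_{ij}=\operatorname{sgn}(x_i-x_j)$, with $\operatorname{sgn}0=0$. Choose the $y$-part of $\nu_i$ to cancel $\sum_j\zeta_{ij}$. Then $\lambda_{iU}\ge0$ for $U\ni i$, so this choice extends to an outer normal whose $p$-part tends to zero with $p$. For small $p$ its length is at most $\alpha$. The resulting subgradient consists only of these $p$-parts. ∎

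*Proof of Theorem 1(b).* If $M=0$, take every $X_i=B$. Then $D=d_X$, so the sets are regular for every gauge and part (a) applies. Otherwise, let $\mathcal G_1,\dots,\mathcal G_M$ be the connected graphs outside $\mathcal F$.

Let $\mathcal U$ consist of all subsets of $\mathcal V$ with one or two elements, and let the $e_U$ be the standard basis of $\mathbb R^q$, where $q=N(N+1)/2$. Then $\sqrt q(N-1)<N^2\le\alpha$. The identity

$$2a_{ij}=c_{\mathcal G}(\{i\})+c_{\mathcal G}(\{j\})-c_{\mathcal G}(\{i,j\})$$

shows that distinct connected graphs have nonproportional vectors $(c_{\mathcal G}(U))_{U\in\mathcal U}$. Choose $(b_U)\in[0,1/2]^{\mathcal U}$ outside finitely many hyperplanes, so that the numbers

$$\rho(\mathcal G)=\frac{\sum_Ub_U\,c_{\mathcal G}(U)}{\sum_Uc_{\mathcal G}(U)}$$

are distinct. Let $2\delta_0$ be the smallest gap between them, and take $h$ and $\theta$ from Lemma 1. For $p=(p^1,\dots,p^M)\in(\mathbb R^2)^M$, set

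$$f_U(p)=\sum_{m=1}^M\Psi_{b_U-\rho(\mathcal G_m)}(p^m).\tag{11}$$

These functions meet the requirements of (10), and the resulting sets depend on neither $\mathcal G$ nor $\alpha$.

To check (2), let $z=(p,y)\in B$. Every coordinate of $y$ has absolute value at most $D(z)$. Compare $z$ with its projection onto $X_i$ for some $i\in U$. Since $f_U$ is Lipschitz on the unit ball, we get $f_U(p)\le CD(z)$ for a constant $C$. Also $\varphi(\|p\|/\sqrt M)\le f_U(p)$ and $\varphi(\|y\|)\le\varphi(1)\|y\|$. Hence $\varphi(\|z\|/(2\sqrt M))$ is at most a constant times $D(z)$, which gives (2).

Fix $\mathcal G$ and $\alpha$, and take $\varepsilon>0$ small. Consider a time interval on which $0<\|x\|\le\varepsilon$ and $\|\dot x\|\le\varepsilon$. Lemma 2(i) gives $x=\Gamma(p)$. Since $\Psi_\delta$ is affine in $\delta$, it also gives

$$N\dot p^m\in-\Lambda(t)\,\partial\Psi_{\delta_m(t)}(p^m),\qquad\Lambda=\sum_U\lambda_U,\quad\delta_m=\frac{\sum_Ub_U\lambda_U}{\Lambda}-\rho(\mathcal G_m).$$

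The $\lambda_U$ are measurable, and $|\lambda_U-c_{\mathcal G}(U)|\le N\varepsilon$. For small $\varepsilon$ they lie between positive constants, so $|\delta_m|\le1/2$ and a bi-Lipschitz change of time removes the factor $\Lambda/N$. For small $\varepsilon$ we also have

$$\big|\delta_m(t)-\big(\rho(\mathcal G)-\rho(\mathcal G_m)\big)\big|\le\min\{\delta_0,\theta\}.\tag{12}$$

Suppose that $\mathcal G\in\mathcal F$ and that some solution never reaches $0$. We know that $x\to0$, and (3) gives $\|\dot x(t)\|\le\|x(0)\|/t$. So (12) holds for all large $t$. Every $\delta_m$ then has a fixed sign and satisfies $|\delta_m|\ge\delta_0$. By Lemma 1(i), all blocks $p^m$ vanish after a finite time. Then $x=\Gamma(0)=0$, a contradiction. Thus (1) settles.

Suppose instead that $\mathcal G=\mathcal G_m$. Let $p^\circ$ have $m$th block $(s,0)$ and all other blocks zero, and put $x^\circ=\Gamma(p^\circ)$. By Lemma 2(ii), we can fix $s>0$ so small that $x^\circ$ and some $v^\circ\in\partial F(x^\circ)$ both have norm below $\varepsilon/2$. For $t_0\in(0,1)$, consider any initial state with

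$$\|x(0)-x^\circ\|<\varepsilon t_0/2.$$

By (3) and (4), $\|\dot x\|\le\varepsilon$ and $\|x\|\le\varepsilon$ for $t\ge t_0$. As $F$ is Lipschitz, $\|x(t_0)-x^\circ\|=O(t_0)$. So, for small $t_0$, the $m$th block satisfies $|\eta|<\theta\xi$ at time $t_0$. If $x$ first vanished at a time $T$, then (12) and Lemma 1(ii), applied on $[t_0,T]$, would give $p^m(T)\ne0$. Hence no solution from this open ball reaches $Z=\{0\}$. ∎

*Proof of Theorem 2.* (a) In view of Theorem 1(a), it suffices to show that the first condition implies the third.

Suppose first that $X$ contains a ball of radius $r$ about $z_0$, and lies within distance $R$ of $z_0$. For any $z$, the point $z'=(rz+D(z)z_0)/(r+D(z))$ is a convex combination of $P_{X_i}(z)$ and a point of that ball, for each $i$. So $z'\in X$. As $z-z'=(D(z)/r)(z'-z_0)$, we obtain the classical estimate [11], valid in every dimension,

$$d_X(z)\le(R/r)D(z).\tag{13}$$

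The third condition then holds with $\varphi(s)=s$.

Now let $X$ have empty interior, and fix $z_0\in X$. Let $T_i$ be the closure of the cone generated by $X_i-z_0$. The cone $\bigcap_iT_i$ has empty interior. Otherwise, a triangle in its interior could be scaled down into every $X_i-z_0$. Hence $z_0+\bigcap_iT_i$ lies in a line $\ell$, which contains $X$.

Closed convex cones in the plane are polyhedral. By Hoffman's bound [12], the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the largest distance to one of them. Since $X_i\subset z_0+T_i$, this gives

$$d_\ell(z)\le CD(z).\tag{14}$$

Let $e$ be a unit vector along $\ell$, and let $z_-$ and $z_+$ be the first and last points of $X$ in this direction. The functions $\psi_\pm(s)=D(z_\pm\pm se)$ are 1-Lipschitz gauges. So is

$$\varphi(s)=\int_0^s\min\{\psi_+'(u),\psi_-'(u)\}\,du,$$

and $\varphi\le\psi_\pm$. Projecting $z$ onto $\ell$, we get

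$$\varphi(d_X(z))\le D(z)+2d_\ell(z)\le(1+2C)D(z).$$

Thus the sets are $\varphi$-regular. If both $I(\psi_\pm)$ are finite, so is $I(\varphi)$. By symmetry, it remains to show that (1) does not settle when $I(\psi_+)=\infty$.

Put the origin at $z_+$, and write $\mathbf e=(e,\dots,e)$ and $\xi=\langle\bar x,e\rangle$. Then $\xi\le0$ on $Z$. By (5) and (14), $\|x-\xi\mathbf e\|\le C_1F(x)$ for a constant $C_1$. Whenever $\xi>0$ and $\|\dot x\|\le1/C_1$, the subgradient inequality gives

$$\alpha N\psi_+(2\xi)\ge F(2\xi\mathbf e)\ge F(x)-N\xi\dot\xi+\langle\dot x,x-\xi\mathbf e\rangle\ge-N\xi\dot\xi.\tag{15}$$

Start from $x(0)=s\mathbf e$. By (3), $\|\dot x\|\le1/C_1$ for $t\ge t_0=C_1\sqrt N s$. By (4) and $\psi_+'(0)=0$,

$$\|x(t_0)-x(0)\|^2\le2t_0\alpha N\psi_+(s)=o(s^2).$$

So $\xi(t_0)>0$ for small $s>0$. Since $I(\psi_+)=\infty$, (15) keeps $\xi$ positive at all later times.

(b) Take $\varphi(s)=s^2$, $q=1$ and $\mathcal U=\{\{1\},\{3\}\}$, with

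$$e_{\{1\}}=1,\quad e_{\{3\}}=-1,\quad b_{\{1\}}=1/2,\quad b_{\{3\}}=0.$$

Then $\rho=1/3$ on the given path and $\rho=1/4$ on the triangle. Use (10) and (11) with $M=1$, with $\mathcal G_1$ the triangle, and with $\delta_0=1/24$. The sets lie in $\mathbb R^3$, and Lemma 2 requires only $\alpha>2$. The derivation of (12) and the two cases that follow it apply unchanged to these two graphs. ∎

**Remark 1.** Estimate (13) and Theorem 1(a) prove the theorem of [4], with $\alpha>0$ in place of $\alpha>N$. The argument in [4] omits the projection term once the agents have entered their sets. In a Filippov solution that term still acts on the boundaries, and it drives the slow motion in our examples.

**Remark 2.** Some lower bound on the gain is necessary in Theorem 1(b). If $\alpha<1/N$, then (3) and (6) force consensus after a finite time, and the common state obeys $N\dot z\in-\alpha\sum_i\partial d_{X_i}(z)$. Conversely, every solution of this inclusion solves (1) on every connected graph. Indeed, the deviations of the $\nu_i$ from their mean can be balanced on a spanning tree with $\|\zeta_{ij}\|\le\alpha N<1$. For such gains, settling does not depend on the graph.

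**Remark 3.** For fixed sets and gain, the functions $F$ of any two connected graphs are within a factor $N^2$ of each other. Hence no criterion that treats comparable functions alike, such as a growth condition up to constants, can characterize finite-time convergence of convex gradient flows. The dimension in Theorem 1(b) grows with the number of excluded graphs, and $h$ has infinitely many kinks. We do not know whether a fixed dimension suffices for all families, or whether graph dependence occurs for semialgebraic sets.
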